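\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\jet}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\dv}{div}

\title[New Q-Newton's method Backtracking meets saddle points]{New Q-Newton's method Backtracking meets saddle points: $C^3$ Morse counterexamples in dimension at least 33, and a repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backtracking line search, Lusin type theorems, Morse functions, Newton's method, Saddle points}

\begin{document}

\begin{abstract}
New Q-Newton's method Backtracking shifts the Hessian by a randomly chosen amount, reverses the signs of the negative eigenvalues, rescales the resulting Newton step to length at most $1$, and runs a line search. It was introduced with the guarantee that, on a $C^3$ Morse function with compact sublevels, it converges to a local minimum from a random initial point. We show that this guarantee is false in high dimension, however the hyperparameters are drawn.

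{\bf Theorem.} For each $m\geq 33$ there is a $C^3$ Morse function on $\R^m$, with compact sublevels, such that for {\bf every} choice of the hyperparameters the method lands on a {\bf non-degenerate saddle point} in three steps, from a set of initial points of positive measure.

If the distributions of the initial point (with a density) and of the hyperparameters are given in advance and are independent, a function can be chosen for which the probability of ending at a saddle point is as close to $1$ as desired. The cause is the rescaling. We construct a function whose rescaled step maps a Cantor set of positive measure into one cubic hypersurface, for all small shifts at once. We also prove that, for $C^3$ functions and almost all shifts, non-degenerate saddle points are avoided when $m\leq 2$, and in every dimension when the rescaling radius is random too.
\end{abstract}

\maketitle

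\section{Introduction}

Consider a $C^3$ cost function $f:\R^m\to\R$. It is {\bf Morse} if its Hessian is invertible at all critical points, and it has {\bf compact sublevels} if all the sets $\{f\leq a\}$ are compact. As in \cite{T21}, a {\bf saddle point} means a critical point whose Hessian is invertible and has a negative eigenvalue. The number of negative eigenvalues is its index.

Newton's method is attracted to saddle points just as it is to minima. A well known remedy is to replace the Hessian $A$ by $|A|=(A^2)^{1/2}$, see \cite{Dauphin}. New Q-Newton's method \cite{NQN} does this after adding to the Hessian a random multiple of $\|\nabla f\|^{1+\alpha}Id$. To obtain global convergence, Truong \cite{T21} added a rescaling of the step and Armijo's line search. The result is Algorithm \ref{alg}, whose {\bf hyperparameters} are $\alpha,\delta_0,\ldots,\delta_m$. The index $j$ in it exists by the pigeonhole principle \cite[Lemma 2.1]{T21}. A sequence which reaches a critical point stays there.

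\medskip
\begin{algorithm}[H]
Given: $\alpha>0$, distinct real numbers $\delta_0,\ldots,\delta_m$, and $x_0\in\R^m$\;
$\kappa:=\frac12\min_{i\neq j}|\delta_i-\delta_j|$\;
\For{$k=0,1,2,\ldots$, as long as $\nabla f(x_k)\neq0$,}{
$A_k:=\nabla^2f(x_k)+\delta_j\|\nabla f(x_k)\|^{1+\alpha}Id$, with the first $j$ for which all eigenvalues have absolute value $\geq\kappa\|\nabla f(x_k)\|^{1+\alpha}$\;
$w_k:=|A_k|^{-1}\nabla f(x_k)$ and $\widehat{w_k}:=w_k/\max\{1,\|w_k\|\}$\;
$\gamma_k:=$ the largest $\gamma\in\{1,\frac12,\frac14,\ldots\}$ with $f(x_k-\gamma\widehat{w_k})-f(x_k)\leq-\gamma\ip{\widehat{w_k}}{\nabla f(x_k)}/2$\;
$x_{k+1}:=x_k-\gamma_k\widehat{w_k}$\;}
\caption{New Q-Newton's method Backtracking}\label{alg}
\end{algorithm}
\medskip

According to \cite[Theorems 1.1 and 1.2]{T21}, if $f$ is $C^3$ and the $\delta_j$ are random, then the initial points from which $\{x_n\}$ converges to a saddle point form a null set. In particular, if $f$ is Morse with compact sublevels, almost every initial point should lead to a local minimum. The same assertions are made in \cite[Theorem 1.1]{T22}, which supersedes \cite{T21} and changes some of the constants.

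Proofs of saddle avoidance in the style of \cite{Lee,PP} have a local half and a global half. The local half shows that the points trapped near a saddle point form a null set. The global half shows that null sets have null preimages under the iteration. For a single value of a parameter the global half fails easily. Mu\c{s}at and Boumal \cite[Remark 6]{MB} give a function on which gradient descent with step size $1$ sends an open set exactly to a saddle point. They also show that this cannot happen for a generic step size \cite[Theorem 7]{MB}. The random $\delta_j$ serve the same purpose in \cite{NQN}.

The proof in \cite{T21} appeals to the result for New Q-Newton's method, which does not cover the rescaled steps taken away from the saddle point. Our main result is that this gap cannot be closed. We write $C^{3,1-}$ for the class of functions which are locally $C^{3,\beta}$ for every $\beta<1$.

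\begin{theorem}\label{ThmA}
Let $m\geq33$. There is a Morse function $f:\R^m\to\R$ of class $C^{3,1-}$, with compact sublevels, which has the following property. For {\bf every} $\alpha>0$ and {\bf every} choice of distinct $\delta_0,\ldots,\delta_m$, there is a set of initial points of positive Lebesgue measure for which the iterate $x_3$ of Algorithm \ref{alg} is a {\bf saddle point} of $f$.
\end{theorem}

The failure can also be made the typical outcome.

\begin{theorem}\label{ThmB}
Let $m\geq33$ and $\eta>0$. Let $x_0$ be drawn from a given distribution with a density, and let $(\alpha,\delta_0,\ldots,\delta_m)$ be drawn, independently of $x_0$, from any given distribution on admissible hyperparameters. Then there is a Morse function of class $C^{3,1-}$, with compact sublevels, on which Algorithm \ref{alg} reaches a saddle point in finitely many steps with probability greater than $1-\eta$.
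\end{theorem}

In both theorems the index can be prescribed in $\{1,\ldots,m\}$, so the limit can even be a local maximum. Both follow from a collapse phenomenon for the rescaled step.

\begin{theorem}\label{ThmC}
Let $m\geq33$ and $M\geq1$. There are a $C^{3,1-}$ function $f_0$ on $\R^m$, a compact set $E$ of positive measure, a cubic polynomial $\psi$ and a number $t_0>0$ as follows. For all $x\in E$ and {\bf all} $|t|<t_0$, the vector
$$w_t(x)=|\nabla^2f_0(x)+t\,Id|^{-1}\nabla f_0(x)$$
is well defined and has norm greater than $M$, and $x-w_t(x)/\|w_t(x)\|$ lies on the hypersurface $\Sigma=\{\psi=0,\ \nabla\psi\neq0\}$.
\end{theorem}

Thus a change of the shift only moves the next iterate along $\Sigma$. Requiring this for all $t$ is a strongly overdetermined system of second order equations for $f_0$. The main work is to show that, for a suitable $\psi$, the system has exactly five compatibility conditions at third order, and that imposing them creates no new ones at that order. A solution on a Cantor set is then obtained by the technique of Lusin type theorems. This technique is due to Alberti \cite{Alberti} and, in H\"older classes, to Balogh \cite{Balogh}; see \cite{AMM} for recent developments. Adjoining compatibility conditions is a standard device for exterior differential systems \cite{EDS}.

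We next state what survives. For $R\in(0,\infty]$, the method with {\bf radius} $R$ is Algorithm \ref{alg} with $\widehat{w_k}=w_k/\max\{1,\|w_k\|/R\}$. The case $R=\infty$ is the version S of \cite{T21}.

\begin{theorem}\label{ThmD}
Let $f:\R^m\to\R$ be $C^3$ and let $\alpha>0$. The initial points from which the method with radius $R$ converges to a saddle point form a null set in each of the following cases.

1) $m\leq2$ and $R$ is fixed, for almost all $(\delta_0,\ldots,\delta_m)$.

2) $m$ is arbitrary, for almost all $(\delta_0,\ldots,\delta_m,R)$.

3) $m$ is arbitrary and $R=\infty$, for almost all $(\delta_0,\ldots,\delta_m)$.
\end{theorem}

Part 1) covers the dimension used for finding roots in one complex variable, and part 2) is a repair with no computational cost. Part 3) is asserted in \cite[Theorem 2.4]{T21}, and we recover it along the way. Methods which take explicit steps of negative curvature, such as the recent one in \cite{SB}, rely on a different mechanism and are not affected by our examples.

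Section \ref{Sec2} proves Theorems \ref{ThmA}--\ref{ThmC} and extends Theorem \ref{ThmA} to other versions of the method, including that of \cite{T22}. Section \ref{Sec3} proves Theorem \ref{ThmD}. The last section lists open questions.

\section{Counterexamples and Variants}\label{Sec2}

\subsection{Auxiliary lemmas}

A {\bf jet} is a triple $\jet=(x,g,H)$, where $x,g\in\R^m$ and $H$ is a symmetric matrix. For a symmetric trilinear form $T$ and $v\in\R^m$, let $T(v)$ be the symmetric matrix $T(v,\cdot,\cdot)$, and put
$$X_v(\jet,T)=(v,Hv,T(v)).$$
This is the derivative of $(x,\nabla f,\nabla^2f)$ in the direction $v$, when $f$ has jet $\jet$ and third derivative $T$. The first lemma is a form of the constructions in \cite{Alberti,Balogh}, and we include its proof.

\begin{lemma}\label{Lusin}
Let $Z$ be a non-empty smooth submanifold of the space of jets. Assume that there is a smooth map $\jet\mapsto T_\jet$ on $Z$ such that $X_v(\jet,T_\jet)$ is tangent to $Z$ for all $\jet\in Z$ and $v\in\R^m$. Then there are $f_0\in C^{3,1-}(\R^m)$ and a compact set $E$ of positive measure such that $(x,\nabla f_0(x),\nabla^2f_0(x))\in Z$ for all $x\in E$.
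\end{lemma}

\begin{proof}
Fix $\jet^*=(x^*,g^*,H^*)\in Z$ and a compact neighbourhood $K$ of it in $Z$. We transport a pair $(y,\jet)\in\R\times Z$ along a segment with unit direction $v$ by solving
$$y'=\ip{g}{v},\qquad \jet'=X_v(\jet,T_\jet).$$
These vector fields are tangent to $Z$ and uniformly bounded over $K$. Hence, for small $r_0$, transport of $(0,\jet^*)$ along any polygonal path of length at most $\sqrt m\,r_0$ keeps the jet in $K$.

Let $Q_0$ be the closed cube with centre $x^*$ and side $r_0$. Divide each cube $Q$ of generation $n$, of side $r_n$, into $2^m$ equal cells. Its children are the closed cubes concentric with these cells, of side $r_{n+1}=\frac12(1-(n+2)^{-2})r_n$. The set $E$ of points lying in a cube of every generation is compact, and has measure $r_0^m\prod_n(1-(n+2)^{-2})^m>0$.

Attach $(0,\jet^*)$ to $Q_0$. Transport from the centre of each cube to the centres of its children attaches a pair $(y_Q,\jet_Q)\in\R\times K$ to every cube $Q$. Let $p_Q$ be the polynomial of degree at most $3$ which, at the centre of $Q$, has value $y_Q$, jet $\jet_Q$ and third derivative $T_{\jet_Q}$.

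Let $Q'$ be a child of a cube $Q$ of generation $n$. Along the segment between their centres we have $T_\jet=T_{\jet_Q}+O(r_n)$. Integrating three times gives
$$\|D^l(p_{Q'}-p_Q)\|\leq Cr_n^{4-l}\qquad(0\leq l\leq4)$$
at the centre of $Q'$, and hence on $Q$ by Taylor's formula. Here and below $C$ does not depend on $n$.

Choose a smooth cutoff $\chi_{Q'}$, equal to $1$ near $Q'$ and supported in the interior of its cell, with $\|D^l\chi_{Q'}\|\leq C((n+2)^2/r_n)^l$ for $l\leq 4$. Put $h_n=\sum\chi_{Q'}(p_{Q'}-p_Q)$, summed over the cubes $Q'$ of generation $n+1$. The supports are disjoint, so $\|D^lh_n\|\leq C(n+2)^8r_n^{4-l}$ for $l\leq4$. By interpolation,
$$\|h_n\|_{C^{3,\beta}}\leq C(n+2)^8r_n^{1-\beta},$$
which is summable for each $\beta<1$. Thus $f_0=p_{Q_0}+\sum_nh_n$ is $C^{3,1-}$.

By induction, $p_{Q_0}+h_0+\cdots+h_{n-1}=p_Q$ near each cube $Q$ of generation $n$. The jet of $f_0$ at $x\in E$ is therefore the limit of $\jet_Q$ over the cubes containing $x$, and so it belongs to $K$.
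\end{proof}

The second lemma is where the reversal of signs is used. Fix
$$\lambda_1<\lambda_2<0<\lambda_3<\lambda_4<\lambda_5,\qquad\sigma_i=\operatorname{sign}\lambda_i,\qquad\Delta(s)=\prod_{i=1}^5(s-\lambda_i).$$
Let $P_n$ be the space of real polynomials in $s$ of degree at most $n$, and let $L_1,\ldots,L_5\in P_4$ be the Lagrange basis for the nodes $\lambda_i$. For $h\in P_4$ put
$$\lc(h)=\sum_i\frac{h(\lambda_i)}{\Delta'(\lambda_i)},\qquad Jh=\sum_i\sigma_ih(\lambda_i)L_i.$$
The number $\lc(h)$ is the coefficient of $s^4$ in $h$. For $\zeta\in P_2$ and $\mu\in\R$ we have
\begin{equation}\label{shift}
J((s-\mu)\zeta)=(s-\mu)J\zeta-\lc(J\zeta)\,\Delta,
\end{equation}
because both sides lie in $P_4$ and agree at the nodes.

\begin{lemma}\label{poly}
Let $n\geq2$.

1) The products $qJ\zeta$, with $q\in P_n$ and $\zeta\in P_2$, span $P_{n+4}$. Those with $\lc(J\zeta)=0$ span $P_{n+3}$.

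2) Let $\mu\neq\mu'$, and let $\phi,\phi'$ be linear functionals on $P_{n+4}$ with
$$\phi\big(qJ((s-\mu)\zeta)\big)=\phi'\big(qJ((s-\mu')\zeta)\big)\qquad(q\in P_n,\ \zeta\in P_2).$$
Then $\phi$ and $\phi'$ are linear combinations of the evaluations at $\lambda_1,\ldots,\lambda_5$.
\end{lemma}

\begin{proof}
1) Put $\Delta_-=(s-\lambda_1)(s-\lambda_2)$ and $\Delta_+=\Delta/\Delta_-$. Then $J\Delta_-=\Delta_-$. For $k=0,1$, let $\zeta_k\in P_1$ agree with $-s^k\Delta_+/2$ at $\lambda_1$ and $\lambda_2$. Comparing values at the nodes gives $J\zeta_k=\zeta_k+s^k\Delta_+$. Thus $J\zeta_0$ is a monic cubic coprime to $\Delta_-$, and $J\zeta_1$ is a monic quartic. By coprimality, each element of $P_{n+3}$ equals $qJ\zeta_0+q'\Delta_-$ with $q'\in P_2$ and $q\in P_n$. Adding $s^nJ\zeta_1$ yields $P_{n+4}$.

2) Use the hypothesis for those $\zeta$ with $\lc(J\zeta)=0$. By (\ref{shift}) and part 1),
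$$\phi((s-\mu)h)=\phi'((s-\mu')h)\qquad(h\in P_{n+3}).$$
Take $h=qJ\zeta_1$ with $q\in P_{n-1}$, and compare with the hypothesis for $\zeta=\zeta_1$. By (\ref{shift}) we get $\phi(q\Delta)=\phi'(q\Delta)$. Hence $(\phi-\phi')(h)=\sum_ic_ih(\lambda_i)$ on $P_{n+4}$, for some constants $c_i$. The hypothesis now reads
$$(\mu-\mu')\,\phi'(qJ\zeta)=(\phi-\phi')\big(qJ((s-\mu)\zeta)\big)=\sum_ic_i(\lambda_i-\mu)\,(qJ\zeta)(\lambda_i).$$
By part 1), $\phi'$ is a combination of the evaluations, and then so is $\phi$.
\end{proof}

The third lemma is standard.

\begin{lemma}\label{Morse}
Let $F_1\in C^{3,1-}(\R^m)$ have compact sublevels, and have no degenerate critical point in a closed set $\mathcal C$. Then there is a $C^{3,1-}$ Morse function with compact sublevels which agrees with $F_1$ on $\mathcal C$, together with its derivatives up to order $3$.
\end{lemma}

\begin{proof}
Take a smooth $\chi$ which vanishes to infinite order on $\mathcal C$ and satisfies $0<\chi(x)\leq1/(1+\|x\|)$ elsewhere. The functions $F_1+\chi(x)(\ip ax+b)$ are bounded perturbations of $F_1$. At each $x\notin\mathcal C$, their gradient is a surjective affine function of $(a,b)\in\R^{m+1}$. By parametric transversality, almost every $(a,b)$ gives a Morse function.
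\end{proof}

\subsection{Collapse onto a hypersurface}\label{SecCollapse}

In this subsection the indices $i,k$ run over $I=\{1,\ldots,5\}$, the indices $a,b$ run over $N=\{6,\ldots,m\}$, and $p$ runs over both. The standard basis is $e_1,\ldots,e_m$.

\smallskip
{\bf The cubic.} Assign to each $a\in N$ one of the $14$ monomials
$$z_i\ \ (i\in I),\qquad z_i^2\ \ (i\in I),\qquad z_1z_k\ \ (2\leq k\leq5),$$
and call it $\nu_a$. Use each $z_i$ and each $z_i^2$ exactly twice, and each $z_1z_k$ at least twice. This is possible since $|N|\geq28$. Say that $a$ has {\bf type} $i$ if $\nu_a\in\{z_i,z_i^2\}$, and type $0$ otherwise. Define
$$\psi(z)=\sum_{a\in N}z_a\,\nu_a(z_1,\ldots,z_5).$$

{\bf The base jet.} Choose $\lambda_1,\ldots,\lambda_5$ as above, with $|\lambda_i|<1/(2M)$. For the two indices with $\nu_a=z_i$ put $\lambda_a=\lambda_i\pm\omega$, and for the two with $\nu_a=z_i^2$ put $\lambda_a=\lambda_i\pm2\omega$. Choose $\omega>0$ and the remaining $\lambda_a$ so that $\lambda_1,\ldots,\lambda_m$ are distinct and non-zero. Let
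$$\jet^*=\Big(0,\ \sum_{i\in I}\frac{e_i}{\Delta'(\lambda_i)},\ \operatorname{diag}(\lambda_1,\ldots,\lambda_m)\Big).$$
For $\jet=(x,g,H)$ near $\jet^*$, the matrix $H$ has smoothly varying eigenvalues $\Lambda_p$ and unit eigenvectors $u_p$, equal to $\lambda_p$ and $e_p$ at $\jet^*$. Put $\Gamma_i=\sum_{p\neq i}u_pu_p^T/(\Lambda_i-\Lambda_p)$. The derivative of $u_i$ with respect to $H$, in the direction of a symmetric matrix $S$, is $\Gamma_iSu_i$.

\smallskip
{\bf The equations.} Define the following polynomials in $s$:
\begin{align*}
W&=\sum_{i\in I}\sigma_i\ip g{u_i}\prod_{k\in I\setminus\{i\}}(s-\Lambda_k)\;u_i,\\
\Phi_2&=\psi(x)\|W\|^2+\tfrac12D^2\psi(x)(W,W)\in P_8,\\
\Phi_3&=\|W\|^2D\psi(x)(W)+\tfrac16D^3\psi(W,W,W)\in P_{12}.
\end{align*}
Since $\psi$ is cubic, wherever $W(s)\neq0$ we have
\begin{equation}\label{taylor}
\psi\Big(x\pm\frac W{\|W\|}\Big)=\frac{\Phi_2}{\|W\|^2}\pm\frac{\Phi_3}{\|W\|^3}.
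\end{equation}
Define also
$$G_a=\ip g{u_a},\qquad n_i^\pm=\nabla\psi(x\pm u_i),\qquad v_i^\pm=\Gamma_in_i^\pm,\qquad\theta_i=\ip{n_i^+}{\Gamma_in_i^-}.$$
Write $\Phi=(\Phi_2,\Phi_3)$ and
$$\mathcal F=\big((G_a)_a,\ \Phi,\ (\theta_i)_i\big)\in Y:=\R^{m-5}\oplus(P_8\oplus P_{12})\oplus\R^5.$$
Let $Z$ be the zero set of $\mathcal F$ in a small neighbourhood of $\jet^*$, to be shrunk as needed. The equations $G_a=0$ and $\Phi=0$ will produce the collapse. The equations $\theta_i=0$ are their compatibility conditions.

At $\jet^*$ we have $W=W^*:=\sum_i\sigma_iL_ie_i$. At $x=0$, the polynomials $\Phi_2$ and $\Phi_3$ are the quadratic and cubic parts of $\psi$ evaluated at $W$. So $G_a$ and $\Phi$ vanish at $\jet^*$. Moreover, at $\jet^*$,
$$n_i^\pm=\pm\sum_{\nu_a=z_i}e_a+\sum_{\nu_a=z_i^2}e_a.$$
The symmetric choice of the $\lambda_a$ gives $\theta_i=0$, and hence $\jet^*\in Z$. The same formula shows that at $\jet^*$ the ten vectors $v_i^\pm$ are linearly independent, that $v_i^\pm$ is supported on the indices of type $i$, and that $\ip{v_i^+}{v_i^-}=-3/(2\omega^2)$.

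\smallskip
{\bf The linearisation.} Let $q_a=\nu_a(W^*)$. We regard it as an element of $P_4\oplus P_8$, in the first summand if $\nu_a$ is linear and in the second if it is quadratic. The $q_a$ span $P_4\oplus P_8$. Indeed, the $L_i$ span $P_4$. The nine polynomials $L_i^2$ and $L_1L_k$ are independent, as one sees by evaluating a relation at the nodes and then dividing by $L_1$.

For a symmetric matrix $S$, define $h_a\in P_4$ by
\begin{equation}\label{ha}
h_a(\lambda_i)=S_{ia}/(\lambda_i-\lambda_a)\qquad(i\in I).
\end{equation}
Let a dot denote the derivative at $\jet^*$ with respect to $H$, in the direction $S$. We claim that
\begin{equation}\label{lin}
\dot G_a=-\lc(h_a),\qquad\dot\Phi=\sum_aq_a\,Jh_a,\qquad\dot\theta_i=\ip{v_i^+}{Sv_i^-}+\frac3{2\omega^2}S_{ii}.
\end{equation}
We have $\ip{\dot u_i}{e_a}=-\ip{\dot u_a}{e_i}=h_a(\lambda_i)$. This gives the first formula, and also $\dot W_a=Jh_a$. The second formula follows because $W_a^*=0$ for all $a$.

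For the third, let $a$ have type $i$. The $a$-th coordinate of $\nabla\psi(z)$ depends only on $z_i$, and $\dot u_i\perp e_i$. So $\dot n_i^\pm$ is orthogonal to $v_i^\mp$. Next, differentiate $(\Lambda_i-H)\Gamma_i=Id-u_iu_i^T$ and use $n_i^\pm\perp e_i$. This gives $\ip{n_i^+}{\dot\Gamma_in_i^-}=\ip{v_i^+}{(S-S_{ii}Id)v_i^-}$, which proves (\ref{lin}).

For a symmetric trilinear form $T$, let $\mathcal L_\jet T\in\operatorname{Hom}(\R^m,Y)$ be the map $v\mapsto\partial_H\mathcal F(\jet)[T(v)]$. The next lemma is the key step.

\begin{lemma}\label{corank}
The image of $\mathcal L_{\jet^*}$ has codimension at most $5$ in $\operatorname{Hom}(\R^m,Y)$.
\end{lemma}

\begin{proof}
Write $h_a^p$ and $\dot\Phi^p$ for the quantities in (\ref{ha}) and (\ref{lin}) when $S=T(e_p)$. The components $(\dot G,\dot\Phi)$ in the directions $e_k$ depend only on the entries $T_{kia}$. In the directions $e_b$ they depend only on the entries $T_{iab}$. The entries with all three indices in $I$, or all three in $N$, affect only $\dot\theta$. We can therefore treat three blocks separately.

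\smallskip
{\it Step 1: the components $\dot\theta$ can be prescribed freely.} In the direction $e_k$, adjust $\dot\theta_i$ by the entry $T_{iik}$. These $25$ entries are distinct. For the other directions, extend the ten vectors $v_i^\pm$ to a basis of $\operatorname{span}(e_a:a\in N)$. In the direction of a basis vector $v$, adjust $\dot\theta_i$ by $T(v,v_i^+,v_i^-)$. Distinct pairs $(v,i)$ give distinct entries of $T$ in this basis.

\smallskip
{\it Step 2: the block of the $T_{kia}$ is surjective.} The number $\lc(h_a^k)$ can be prescribed using $T_{kka}$. So it suffices to obtain arbitrary $(\dot\Phi^k)_k$ while all $\lc(h_a^k)$ vanish. Take
$$T_{kia}=(\lambda_k-\lambda_a)(\lambda_i-\lambda_a)B_a(\lambda_k,\lambda_i),$$
where $B_a(t,s)$ is a symmetric polynomial of degree at most $3$ in each variable. Then $h_a^k=(\lambda_k-\lambda_a)B_a(\lambda_k,s)\in P_3$.

For each monomial pick $a\neq a'$ with $\nu_a=\nu_{a'}$ equal to it, and consider
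$$(B_a,B_{a'})\longmapsto(t-\lambda_a)B_a+(t-\lambda_{a'})B_{a'}.$$
If the right side is zero, exchanging $s$ and $t$ and subtracting gives $B_a+B_{a'}=0$, and then $B_a=B_{a'}=0$. So the map is injective. Its domain has dimension $20$, as does the space of polynomials of degree at most $4$ in $t$ and at most $3$ in $s$. Hence $(h_a^k+h_{a'}^k)_k$ can be any element of $(P_3)^5$. Since the $q_a$ span $P_4\oplus P_8$, part 1) of Lemma \ref{poly} shows that $(\dot\Phi^k)_k$ is arbitrary.

\smallskip
{\it Step 3: the block of the $T_{iab}$ has corank at most $5$.} The numbers $\lc(h_a^b)$ and $\lc(h_b^a)$ are non-zero linear functionals of $(T_{iab})_{i\in I}$, and they are not proportional when $a\neq b$. So all of them can be prescribed. Now take
$$T_{iab}=(\lambda_i-\lambda_a)(\lambda_i-\lambda_b)\zeta_{ab}(\lambda_i),\qquad\zeta_{ab}=\zeta_{ba}\in P_2.$$
Then $h_a^b=(s-\lambda_b)\zeta_{ab}$ and $\lc(h_a^b)=0$. It suffices to show that the map
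$$(\zeta_{ab})\longmapsto(\dot\Phi^b)_b=\Big(\sum_aq_aJ((s-\lambda_b)\zeta_{ab})\Big)_b$$
has corank at most $5$. A family $(\phi_b)$ of functionals on $P_8\oplus P_{12}$ annihilates its image exactly when
\begin{equation}\label{ann}
\phi_b\big(q_aJ((s-\lambda_b)\zeta)\big)+\phi_a\big(q_bJ((s-\lambda_a)\zeta)\big)=0\qquad(a,b\in N,\ \zeta\in P_2).
\end{equation}

Given $b$, pick $b'\neq b$ with $\nu_{b'}=\nu_b$. The second term of (\ref{ann}) is the same for $b$ and $b'$, and hence so is the first. As the $q_a$ span $P_4\oplus P_8$, part 2) of Lemma \ref{poly} applies with $n=4$ and with $n=8$. Thus $\phi_b$ is a combination of the ten evaluations of the two components at the nodes.

Now $q_a(\lambda_i)\neq0$ if and only if $a$ has type $i$. So the first term of (\ref{ann}) vanishes if $a$ has type $0$, and has the form $C_{ba}\zeta(\lambda_i)$ if $a$ has type $i\in I$. The number $C_{ba}$ depends on $a$ only through $\nu_a$. For fixed $b$, these ten numbers are non-zero multiples of the ten coefficients of $\phi_b$, so they determine $\phi_b$. For $a$ of type $i\in I$, equation (\ref{ann}) gives the following.
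\begin{itemize}
\item If $b$ has type $0$, then $C_{ba}=0$.
\item If $b$ has type $k\in I\setminus\{i\}$, then $C_{ba}\zeta(\lambda_i)+C_{ab}\zeta(\lambda_k)=0$ for all $\zeta\in P_2$, so $C_{ba}=0$.
\item If $b$ has type $i$, then $C_{ba}=-C_{ab}$.
\end{itemize}
What remains is, for each $i$, a skew-symmetric $2\times2$ matrix indexed by $\{z_i,z_i^2\}$. The annihilator therefore has dimension at most $5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmC}]
First, $\partial_H\mathcal F(\jet^*)$ is onto $Y$. Otherwise some $\phi\in Y^*\setminus\{0\}$ would annihilate its image. The $m>5$ independent functionals $\mathcal M\mapsto\phi(\mathcal Me_p)$ would then annihilate the image of $\mathcal L_{\jet^*}$, contradicting Lemma \ref{corank}. So $Z$ is a smooth manifold with tangent spaces $\ker d\mathcal F$.

Let $\mathcal M_{\jet,T}\in\operatorname{Hom}(\R^m,Y)$ be the map $v\mapsto d\mathcal F(X_v(\jet,T))$. Then
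$$\mathcal M_{\jet,T}=\mathcal M_{\jet,0}+\mathcal L_\jet T.$$
To apply Lemma \ref{Lusin} we must solve $\mathcal M_{\jet,T}=0$ for $T$, smoothly in $\jet\in Z$.

Consider the functions $\psi_i^\pm(\jet)=\psi(x\pm u_i)$. We have
$$d\psi_i^\pm(X_v(\jet,T))=\ip{n_i^\pm}v\pm T(v,u_i,v_i^\pm).$$
By the symmetry of $T$ it follows that, for all $\jet$ near $\jet^*$ and all $T$,
\begin{equation}\label{compat}
d\psi_i^+\big(X_{v_i^-}(\jet,T)\big)+d\psi_i^-\big(X_{v_i^+}(\jet,T)\big)=2\theta_i.
\end{equation}
Since $W(\Lambda_i)$ is a non-zero multiple of $u_i$, formula (\ref{taylor}) gives $\psi_i^\pm=K_i^\pm(\jet)\mathcal F(\jet)$ with smooth $K_i^\pm(\jet)\in Y^*$. At $\jet^*$ these are the ten independent functionals $\Phi_2(\lambda_i)\pm\sigma_i\Phi_3(\lambda_i)$. As $v_i^\pm\neq0$, the space
$$\mathcal V_\jet=\{\mathcal M:\ K_i^+\mathcal Mv_i^-+K_i^-\mathcal Mv_i^+=0\text{ for all }i\in I\}$$
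has codimension exactly $5$ for $\jet$ near $\jet^*$.

At points of $Z$ we have $d\psi_i^\pm=K_i^\pm\,d\mathcal F$ and $\theta_i=0$. By (\ref{compat}), $\mathcal V_\jet$ then contains $\mathcal M_{\jet,T}$ for every $T$. Hence it contains both $\mathcal M_{\jet,0}$ and the image of $\mathcal L_\jet$. Fix a complement $\mathcal T$ of $\ker\mathcal L_{\jet^*}$. For $\jet\in Z$ near $\jet^*$, the map $\mathcal L_\jet:\mathcal T\to\mathcal V_\jet$ is injective, and $\dim\mathcal T\geq\dim\mathcal V_\jet$ by Lemma \ref{corank}. So it is an isomorphism. There is thus a unique $T_\jet\in\mathcal T$ with $\mathcal M_{\jet,T_\jet}=0$, and it depends smoothly on $\jet$.

For $\jet\in Z$ and small $t$, the equations $G_a=0$ give
$$w_t:=|H+t\,Id|^{-1}g=\sum_{i\in I}\frac{\sigma_i\ip g{u_i}}{\Lambda_i+t}u_i=\frac{W(-t)}{\prod_{i\in I}(\Lambda_i+t)}.$$
By (\ref{taylor}) and $\Phi=0$, we get $\psi(x-w_t/\|w_t\|)=0$.

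At $\jet^*$ and $t=0$, the first coordinate of $w_t$ has absolute value $1/|\lambda_1\Delta'(\lambda_1)|>2M$. Also, $\nabla\psi(z)\neq0$ whenever $z_1\neq0$, since $z_1$ is one of its coordinates. After shrinking $Z$ and choosing $t_0$ small, we therefore have $\|w_t\|>M$ and $x-w_t/\|w_t\|\in\Sigma$ for all $\jet\in Z$ and $|t|<t_0$. Lemma \ref{Lusin} finishes the proof.
\end{proof}

\subsection{From the hypersurface to a saddle point}

Where $f$ is a distance function, a long step is rescaled to the unit gradient, whatever the shift. We use two such steps, the first from $\Sigma$ to a unit sphere and the second from the sphere to its centre.

\begin{lemma}\label{three}
Let $m\geq33$. There are distinct points $c_0=0,c_1,c_2,c_3$ of norm at most $2$, a positive $C^{3,1-}$ function $F$ defined near them, and a compact set $E\ni0$ having $0$ as a density point, as follows. Put $B_\rho=\bigcup_{k=0}^3\overline B(c_k,\rho)$. For every small $\rho>0$:

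1) The only critical point of $F$ in $B_\rho$ is $c_3$. It is a saddle point, whose index can be prescribed.

2) There is $\rho'\in(0,\rho)$ with the following property. Suppose that $\varepsilon>0$, that $f-\varepsilon F$ equals one constant on $B_\rho$, and that
\begin{equation}\label{small}
\varepsilon^\alpha\max_j|\delta_j|\,\max_{B_\rho}\|\nabla F\|^{1+\alpha}<\rho'.
\end{equation}
Then Algorithm \ref{alg} for $f$ gives $x_3=c_3$ for all $x_0\in E\cap B(0,\rho')$.
\end{lemma}

\begin{proof}
Take $f_0,E,\Sigma$ from Theorem \ref{ThmC}, for any $M\geq1$. Translate them so that $0$ is a density point of $E$. Put $c_1=-w_0(0)/\|w_0(0)\|\in\Sigma$. Let $\mathbf n$ be a unit normal field of $\Sigma$ near $c_1$, let $e$ be a unit tangent vector at $c_1$, and put
$$c_2=c_1-\tfrac12e-\tfrac{\sqrt3}2\mathbf n(c_1),\qquad c_3=c_1-e.$$
The points $c_1,c_2,c_3$ form an equilateral triangle of side $1$. Choose $e$ so that $c_2,c_3\neq0$.

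We use twice the local existence theorem for a smooth scalar first order equation with compatible non-characteristic Cauchy data \cite[Section 3.2]{Evans}. First consider, for a function $d_0$ on $\Sigma$ with tangential gradient $\xi$, the equation
$$2\big\langle z-c_3,\ \xi+\sqrt{1-\|\xi\|^2}\,\mathbf n(z)\big\rangle=\|z-c_3\|^2.$$
It holds at $(z,\xi)=(c_1,e/2)$, and there the $\xi$-derivative of the left side is $2e\neq0$. So it has a smooth solution $d_0$ near $c_1$ with $\xi(c_1)=e/2$. Second, extend $d_0$ to a smooth solution $d$ of $\|\nabla d\|=1$ near $c_1$ in $\R^m$, with $\nabla d(c_1)=c_1-c_2$. This problem is non-characteristic, because $c_1-c_2$ is transverse to $\Sigma$. On $\Sigma$ we have $\nabla d=\xi+\sqrt{1-\|\xi\|^2}\,\mathbf n$, and therefore
\begin{equation}\label{sphere}
\|z-\nabla d(z)-c_3\|=1\qquad(z\in\Sigma\text{ near }c_1).
\end{equation}

Up to additive constants, let $F$ be $f_0$ near $c_0$, $d$ near $c_1$, $\|x-c_3\|$ near $c_2$, and a non-degenerate quadratic form in $x-c_3$ of the desired index near $c_3$. This gives 1). Choose the four constants so that, for small $\rho$, we have $F>0$ on $B_\rho$ and
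\begin{equation}\label{drop}
F(x)-F(x')>\|\nabla F(x)\|\qquad\big(x\in\overline B(c_k,\rho),\ x'\in\overline B(c_{k+1},\rho),\ k=0,1,2\big).
\end{equation}
Then any step of length $1$ from one of these balls to the next passes Armijo's test.

For 2), note that at a non-critical point $x_k\in B_\rho$ the algorithm uses
$$w_k=|\nabla^2F(x_k)+t_kId|^{-1}\nabla F(x_k),\qquad t_k=\delta_j\varepsilon^\alpha\|\nabla F(x_k)\|^{1+\alpha}.$$
By (\ref{small}), $|t_k|<\rho'$ whichever $j$ is selected. If $\rho'$ is small, Theorem \ref{ThmC}, continuity and (\ref{drop}) show that $x_1$ lies on $\Sigma$, as close to $c_1$ as we like.

Near $c_1$ and $c_2$ we have $\|\nabla F\|=1$, and hence $\nabla^2F\,\nabla F=0$. Since $A_k$ is invertible, there $t_k\neq0$ and $w_k=\nabla F(x_k)/|t_k|$. For $\rho'<1/M$ this vector has norm greater than $M$, so $\widehat{w_k}=\nabla F(x_k)$. Thus $x_2=x_1-\nabla d(x_1)$ is close to $c_2$, and $\|x_2-c_3\|=1$ by (\ref{sphere}). Finally $x_3=x_2-(x_2-c_3)=c_3$.
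\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmA}]
Fix a small $\rho$, and put $y_n=10ne_1$ and $\varepsilon_n=1/n$ for $n\geq1$. Near $y_n+B_\rho$ take the function $\|y_n\|^2+\varepsilon_nF(x-y_n)$. Join these functions to $\|x\|^2$ by cutoffs supported in $y_n+B_{2\rho}$. The result has compact sublevels, because $F>0$. Lemma \ref{Morse}, with $\mathcal C=\bigcup_n(y_n+B_\rho)$, turns it into a Morse function $f$.

Given any hyperparameters, (\ref{small}) holds with $\varepsilon=\varepsilon_n$ for large $n$. By Lemma \ref{three}, every initial point in $y_n+(E\cap B(0,\rho'))$ then has $x_3=y_n+c_3$. This set has positive measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmB}]
Let $U_\rho$ be the set of $x\neq0$ such that the fractional part of $\|x\|$ exceeds $2\rho$ and the ray from $0$ through $x$ misses $\overline B(c_k,2\rho)$ for $k=1,2,3$. As $\rho$ decreases to $0$, these sets increase to a set of full measure. Fix a small $\rho$ with $\mathbb P(x_0\in U_\rho)>1-\eta$.

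Put $K=1+\max_{B_\rho}F$. By Lemma \ref{Morse} there is a $C^{3,1-}$ Morse function $\widetilde F$ which equals $F$ on $B_\rho$ and $K+\|x\|^2/2$ outside $B_{2\rho}$. We take $f=\varepsilon\widetilde F$ with $\varepsilon$ small.

First fix the hyperparameters, and put $a=\delta_0\varepsilon^\alpha$. At a given $x\notin B_{2\rho}$, once $\varepsilon$ is small the algorithm selects $j=0$ and
$$w=\frac x{1+a\|x\|^{1+\alpha}}.$$
If $\|x\|>1$, then $\widehat w=x/\|x\|$ for small $\varepsilon$. If $x-\widehat w$ is also outside $B_{2\rho}$, the step is accepted, since $\|x\|-\frac12\geq\frac12\|x\|$.

So for each $x_0\in U_\rho$ and all small $\varepsilon$, the iterates move along the ray in unit steps. They reach the point $y=y(x_0)$ whose norm is the fractional part of $\|x_0\|$. There $\|w\|<1$, and the next trial point is
$$a\Psi_a(y),\qquad\text{where}\quad\Psi_a(y)=\frac{\|y\|^{1+\alpha}\,y}{1+a\|y\|^{1+\alpha}}.$$
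It lies in $B(0,\rho')$, and it is accepted by the choice of $K$.

If $a=0$, this point is $0\in E$. For $0<|a|\leq\frac12$, the map $\Psi_a$ embeds the shell $\{2\rho\leq\|y\|\leq1\}$ into $\overline B(0,2)$, with Jacobian bounded below uniformly in $a$. Hence the set of $y$ in the shell with $a\Psi_a(y)\notin E$ has measure at most
$$C|a|^{-m}\operatorname{Leb}\big(B(0,2|a|)\setminus E\big).$$
This tends to $0$ with $\varepsilon$, because $0$ is a density point of $E$. The law of $y(x_0)$ has a density, and (\ref{small}) holds for small $\varepsilon$. By Lemma \ref{three},
$$\liminf_{\varepsilon\to0}\mathbb P(\text{the iterates reach }c_3)\geq\mathbb P(x_0\in U_\rho)>1-\eta.$$
By Fatou's lemma, the same bound holds after averaging over the hyperparameters. Any sufficiently small $\varepsilon$ therefore works.
\end{proof}

\subsection{Variants}

The versions V1 and V2 of \cite{T21} select $j$ by asking only that $A_k$ be invertible, and V1 uses Armijo constant $0$. The version in \cite{T22} has an exponent $\tau$ in place of $1+\alpha$, starts the line search at a given $\bar\gamma<1$, and uses the constants $1/3$. Its Theorem 1.1 is stated for $0<\tau<1$. All of these are covered by the next result.

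\begin{theorem}
Fix $m\geq33$, a radius $R<\infty$ and a first trial step size $\bar\gamma\in(0,1]$. Then the conclusion of Theorem \ref{ThmA} holds, with a single function $f$, for all exponents $\tau\in(0,\infty)\setminus\{1\}$ and all distinct $\delta_0,\ldots,\delta_m$. The Armijo constant in $[0,1)$, the backtracking factor, and the rule which selects an invertible $A_k$ are arbitrary.
\end{theorem}

\begin{proof}
Put $l=\bar\gamma R$, and construct $F$ as in Lemma \ref{three} with $M=1/\bar\gamma$. For the function $\varepsilon F(x/l)$ the direction is
$$w=l\,|\nabla^2F+t\,Id|^{-1}\nabla F,\qquad t=\delta_j\varepsilon^{\tau-1}l^{2-\tau}\|\nabla F\|^\tau,$$
with the derivatives of $F$ taken at $x/l$. When $t$ is small, $\|w\|>lM=R$ in each of the three steps. So the first trial step is $lw/\|w\|$, and it is accepted by (\ref{drop}). Now repeat the proof of Theorem \ref{ThmA} at scale $l$, with $\varepsilon_n=1/n$ for odd $n$ and $\varepsilon_n=n$ for even $n$. For each $\tau\neq1$, one of these two subsequences has $\varepsilon_n^{\tau-1}\to0$.
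\end{proof}

\section{Theoretical guarantees which survive}\label{Sec3}

With Armijo constant exactly $1/2$, the step $\gamma=1$ can be rejected arbitrarily close to a saddle point. This happens for $x^2/2-x^3-y^2/2$ at the points $(x,0)$ with $x>0$ small. The local half of the proof must therefore allow switching between step sizes.

\begin{lemma}\label{local}
Let $f$ be $C^3$, and fix the hyperparameters and the radius. Each saddle point has a neighbourhood $U$ such that the initial points whose iterates all stay in $U$ form a null set.
\end{lemma}

\begin{proof}
Let the saddle point be $0$. Near it we have $j=0$ and $\widehat w=w$. The field $w$ is $C^1$, with $Dw(0)=|\nabla^2f(0)|^{-1}\nabla^2f(0)$. Also $\ip{\nabla^2f\,w}w\leq\ip w{\nabla f}+o(\|w\|^2)$, and $\ip w{\nabla f}$ is comparable to $\|w\|^2$. Taylor's formula gives
$$f(x-w/2)-f(x)\leq(-\tfrac38+o(1))\ip w{\nabla f},$$
so only the step sizes $1$ and $\frac12$ occur.

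Write $x=(x^s,x^u)$ along the positive and negative eigenspaces of $\nabla^2f(0)$, and use the norm $|x|=\max\{\|x^s\|,\|x^u\|\}$. On a small ball $U$ of radius $r$, the map $x-\gamma w(x)$ differs from $((1-\gamma)x^s,(1+\gamma)x^u)$ by a map with Lipschitz constant at most $0.1$. Let $h$ be the difference of two points of $U$, and $h'$ the difference of their images for the same $\gamma\in\{1,\frac12\}$. Then $\|h'^s\|\leq0.6|h|$. If $\|h^u\|\geq\|h^s\|$, then $h'$ satisfies the same inequality and $|h'|\geq1.4|h|$.

Compare an orbit staying in $U$ with the fixed point $0$. It must satisfy $\|x_n^u\|\leq\|x_n^s\|$ for all $n$, and hence $|x_n|\leq0.6^nr$. Two such orbits with the same $x_0^s$ and the same first $n$ step sizes therefore start at distance at most $2r(0.6/1.4)^n$. So in each slice $\{x^s=\text{const}\}$, the trapped set is covered by $2^n$ sets of diameter at most $2r(3/7)^n$. Each slice of it is null, and Fubini's theorem applies since the set is Borel.
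\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmD}]
Write $g=\nabla f$, $H=\nabla^2f$ and $A_\delta=H+\delta\|g\|^{1+\alpha}Id$. On the open set where $g\neq0$ and $A_\delta$ is invertible, the fields $w_\delta=|A_\delta|^{-1}g$ and $u_\delta=w_\delta/\|w_\delta\|$ are $C^1$. Away from critical points, each step of the method applies one of the countably many maps
$$x-\gamma w_{\delta_j}(x),\qquad x-\gamma Ru_{\delta_j}(x)\qquad(\gamma=1,\tfrac12,\tfrac14,\ldots).$$
Suppose that each of them has non-zero Jacobian almost everywhere on its domain. By the inverse function theorem, null sets then have null preimages under the iteration. There are at most countably many saddle points, so Lemma \ref{local} gives the conclusion. It remains to check the Jacobians.

3) We follow the idea of \cite{NQN}. Fix $x$ with $g(x)\neq0$. The admissible $\delta$ form finitely many intervals. For $\delta$ in one of them, $w_\delta=\mathcal SA_\delta^{-1}g$ near $x$. Here $\mathcal S$ is the $C^1$ field of reflections which reverses the eigenvectors of a fixed number of the lowest eigenvalues of $H$, and it does not depend on $\delta$. So on this interval $w_\delta(x)$ and $Dw_\delta(x)$ are given by rational functions of $\delta$ which vanish at infinity. Hence $\det(Id-\gamma Dw_\delta(x))$ vanishes for only finitely many $\delta$. By Fubini's theorem, the maps of the first kind are as required for almost all $\delta_j$. They are the only maps which occur when $R=\infty$.

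2) For fixed $x$ and $\delta$, $\det(Id-\gamma R\,Du_\delta(x))$ is a polynomial in $R$ with constant term $1$. Apply Fubini's theorem again, as is done for step sizes in \cite{MB}.

1) If $m=1$, then $u_\delta$ is locally constant. Let $m=2$ and $R<\infty$. A unit vector field has singular derivative, so
$$\det(Id-\gamma R\,Du_\delta)=1-\gamma R\dv u_\delta.$$
Let $\mathcal G$ be the set where $g$ is a non-zero eigenvector of $H$.

Fix a non-critical $x\notin\mathcal G$ and one of the above intervals. In an eigenbasis of $H(x)$, with $t=\delta\|g\|^{1+\alpha}$,
$$\|w_\delta\|^2=\frac{g_1^2}{(\mu_1+t)^2}+\frac{g_2^2}{(\mu_2+t)^2},\qquad g_1g_2\neq0,\quad\mu_1\neq\mu_2.$$
This rational function has two simple non-real zeros, so its cube is not the square of a rational function. On the other hand, $\|w_\delta\|^3\dv u_\delta$ is rational in $\delta$. Hence $\gamma R\dv u_\delta(x)=1$ for only finitely many $\delta$. By Fubini's theorem, for almost all $\delta$ the Jacobian is non-zero almost everywhere outside $\mathcal G$.

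On $\mathcal G$ we have $u_\delta=u:=g/\|g\|$ and $(Du)u=0$, and the field $u$ is $C^2$. The derivative of a $C^1$ function vanishes almost everywhere on each of its level sets. So $Du_\delta=Du$ almost everywhere on $\mathcal G$, and it suffices to show that
$$\mathcal G'=\{x\in\mathcal G:\ \dv u=1/(\gamma R)\}$$
is null. Since $\det Du=0$, we have the identity
$$\dv\big((Du)u\big)-\ip u{\nabla\dv u}=\operatorname{tr}\big((Du)^2\big)=(\dv u)^2.$$
By the same fact about level sets, the left side vanishes almost everywhere on $\mathcal G'$. The right side equals $(\gamma R)^{-2}$ there. Hence $\mathcal G'$ is null.
\end{proof}

\section{Conclusions and Open questions}

The rescaling of the step was introduced in \cite{T21} to strengthen the convergence guarantee. We have shown that, for $C^3$ Morse functions in dimension at least $33$, it destroys the guarantee of saddle avoidance, and that no choice or randomisation of the shifts restores it. Drawing the radius at random once, before the run, does restore it.

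The examples are worst-case constructions, and they leave two questions open. The first is the smallest dimension in which the guarantee fails, which by our results lies between $3$ and $33$. The second is whether it can fail for $C^4$ or $C^\infty$ functions. Lemma \ref{Lusin} needs compatibility only at third order, and this is why it stops at the class $C^{3,1-}$. A smoother example would have to satisfy compatibility conditions of higher order, which we have not analysed.

\end{document}
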